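# ParallaxNN: A Provably Safe Bearing-Only NN Filter for Many Static Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what a steering shield for the Kinematic Bicycle Model (KBM) must give up if, like ShieldNN, it reads the bearings of obstacles but not their ranges. For any number $P$ of static disk obstacles, we construct a memoryless ReLU shield, ParallaxNN, that reads only the $P$ exact bearings and has size polynomial in $P$. It is never infeasible, and it has two guarantees that need no assumption on obstacle spacing. First, it is safe from every state whose left turning disk clears the obstacles by a prescribed margin, and it lets the vehicle go, possibly slowly, wherever that disk can slide with the same margin. Second, on long routes far from the obstacles, its worst-case detour factor is at most $\Gamma+\epsilon$ for an explicit constant $\Gamma$, which is about $1.54$ for the ShieldNN example vehicle. As the margin tends to zero, no memoryless Lipschitz bearing-only shield improves on $\Gamma$. By contrast, a vehicle that obeys one ShieldNN shield per obstacle can never enter the convex hull of the obstacles unless it starts out pointing at it.

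## I. Introduction

Controller shields based on Control Barrier Functions (CBFs) [2] make an untrusted controller safe by restricting its actions. The ShieldNN filter of Ferlez, Elnaggar, Shoukry and Fleming [1] has an unusual feature: although its barrier depends on the range of the obstacle, its interval of safe steering angles depends only on the bearing. Its multi-obstacle extension, MOSA, intersects these intervals and raises a flag when the intersection is empty.

Ignoring range has consequences. Two obstacles can make MOSA infeasible from arbitrarily far away. Moreover, while MOSA is feasible, the vehicle can pass between two obstacles only if it was initially aimed between them (Section VII-B). One might expect such defects in every shield that cannot tell a near obstacle from a distant one, remember anything, or brake.

In this paper, we show that both defects can be avoided, and we compute a cost that cannot. For Lipschitz shields with a tight safety margin, ignoring range lengthens long, distant routes by a worst-case factor of exactly $\Gamma$, defined in (5). Our shield approaches this factor using two components.

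**Circling interval** (Sections IV and V): The vehicle turns left, and its turning radius is modulated by one high harmonic of each bearing. *Over a revolution, parallax converts this modulation into a repulsion that decays steeply with range.*

**Cruising windows** (Section V): Nearly straight steering is allowed in thin neighborhoods of the level sets of one function of the bearings. *The vehicle can remain in such a window only if no obstacle is close.*

**Related Work.** Composing CBFs under input constraints is studied in [3], [4] with full state information. In particular, Squires et al. [3] obtain joint feasibility from a shared evading maneuver, such as a constant turn. We recover the states with a clear turning disk, up to any fixed margin, from bearings alone. Among methods without range, Molloy et al. [5] give an optimal bearing-only evasion law for one hazard, and Marinho et al. [6] guarantee separation from one moving obstacle using bearing, bearing rate and time to collision. Bearing-only laws for several landmarks [7], [8] address convergence to a target. We know of no earlier memoryless bearing-only shield that guarantees safety and reachability for arbitrary layouts, and of no lower bound on the detour of such a shield.

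We borrow several ideas: artificial potentials [9], extracting a gradient from periodic steering [10], correctors from averaging theory [11], and Yomdin's quantitative Sard argument [12]. The versions we need are proved below.

## II. Preliminaries

### A. Notation

We identify the plane with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $[x]_0^1=\min\{\max\{x,0\},1\}$. Along a trajectory, a prime denotes the derivative with respect to distance traveled, so the forward speed plays no role.

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Unless stated otherwise, they depend only on the vehicle, the obstacle radius and the margin $\epsilon$. The letter $M$ denotes a bound of the form $(2P)^C$.

### B. Barrier Functions

**Lemma 1.** *Let $W$ be continuous along a trajectory, with $W\le t$ initially. Suppose that while $W\in[t,t+\gamma]$, a locally Lipschitz function $H$ satisfies $|H-W|\le\gamma/4$ and $H'\le0$ almost everywhere. Then $W<t+\gamma$ throughout.*

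*Proof.* Otherwise $W$ passes from $t$ to $t+\gamma$ while staying in that interval. During this passage, $H$ increases by at least $\gamma/2$. ∎

## III. Problem Formulation

We use the KBM of [1], with position $z$, heading $\psi$ and steering input $|\beta|\le b$, where $b=\beta_{\max}\in(0,\pi/2)$. The unit of length is the minimum turning radius, so the distance from $z$ to the rear axle is $\ell=\sin b$. The dynamics are

$$z'=e^{i(\psi+\beta)},\qquad \psi'=\omega\triangleq\frac{\sin\beta}{\sin b}.\tag{1}$$

The center of the tightest left turn is $c=z+ie^{i(\psi+b)}$. Direct calculation gives

$$c'=\nu e^{i\psi},\qquad \nu\triangleq\frac{\sin(b-\beta)}{\sin b}\ge0,\qquad e^{i\beta}=\nu+\omega e^{ib}.\tag{2}$$

A *layout* is any tuple $(o_1,\dots,o_P)\in\mathbb C^P$, with repetitions allowed. Ranges and bearings are defined by $o_j-z=r_je^{i(\psi+\phi_j)}$. Obstacle $j$ is on the *left* if $\phi_j\in(0,\pi)$ and on the *right* if $\phi_j\in(-\pi,0)$. A *collision* occurs when some $r_j\le\bar r$, where $\bar r>0$. Put

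$$d_j=|o_j-c|,\qquad D(x)=\min_j|x-o_j|,\qquad \rho_0=1+\bar r.$$

The left turning disk misses every obstacle exactly when $D(c)>\rho_0$.

Using (2) and $d_j^2=1+r_j^2-2r_j\sin(\phi_j-b)$, we have

$$\phi_j'=\frac{\sin(\phi_j-\beta)}{r_j}-\omega=\nu\frac{\sin\phi_j}{r_j}-\omega A_j,\qquad A_j=\frac12+\frac{d_j^2-1}{2r_j^2}.\tag{3}$$

If $d_j\ge\rho_0$, then $r_j\ge d_j-1$ gives $\frac12\le A_j\le\bar A\triangleq\rho_0/\bar r$. We also use the body coordinates

$$w_j=(o_j-c)e^{-i\psi}=\zeta_0+r_je^{i\phi_j},\qquad \zeta_0=\sin b-i\cos b.\tag{4}$$

**Definition 1.** A *range-blind shield* is a pair of Lipschitz functions $\mathfrak l,\mathfrak u$ on $\mathbb T^P$ with $-b\le\mathfrak l\le\mathfrak u\le b$. A trajectory is *shielded* if its input is measurable and $\mathfrak l(\phi)\le\beta\le\mathfrak u(\phi)$ almost everywhere. The shield is *$\epsilon$-safe* if, in every layout, no shielded trajectory that starts with $D(c)\ge(1+\epsilon)\rho_0$ has a collision.

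The associated filter clips the controller's command to $[\mathfrak l,\mathfrak u]$. The controller itself may use any information. Since the shield $\mathfrak l=\mathfrak u=b$ is safe, we also need a measure of permissiveness.

**Definition 2.** A *route* is a rectifiable curve, and its *clearance* is the minimum of $D$ on it. A shield *permits* a route *at cost $T$* if, from every state with $c$ at the start of the route, some shielded trajectory of length at most $T$ brings $c$ within $\epsilon$ of its end.

**Problem 1.** Find an $\epsilon$-safe range-blind shield that permits every route of clearance at least $(1+\epsilon)\rho_0$.

**Problem 2.** Find the best ratio of cost to length that such shields can guarantee on long routes far from the obstacles, as $\epsilon\to0$.

The answer involves the constants

$$\phi_*=\arg(i\rho_0-\zeta_0)=\frac\pi2+\arctan\frac{\sin b}{\rho_0+\cos b},\qquad \Gamma=\sec\frac{\phi_*}2.\tag{5}$$

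Note that $\pi/2<\phi_*<3\pi/4$, and that $\Gamma\to\sqrt2$ as $\ell/\rho_0\to0$. For the example in [1], with $\ell=2$ m, $\bar r=4$ m and $b=0.4636$, we get $\phi_*\approx99.1^\circ$ and $\Gamma\approx1.54$.

**Theorem 1.** *Fix $b$, $\bar r$ and $\epsilon\in(0,1)$. For every $P\ge1$ there is a range-blind shield, symmetric in the bearings and computed by a ReLU network of size at most $(2P)^C$, with the following properties in every layout.*

- ***Property 1.*** *It is $\epsilon$-safe.*
- ***Property 2.*** *It permits every route of length $\Lambda$ and clearance at least $(1+\epsilon)\rho_0$ at cost $(2P)^C(\Lambda+1)$.*
- ***Property 3.*** *It permits every route of length $\Lambda$ and clearance at least $CP^3$ at cost $(\Gamma+\epsilon)\Lambda+(2P)^C$. If such a route lies in the convex hull of the $o_j$, then $\Gamma$ can be replaced by $1$.*

**Theorem 2.** *For every $0<\Gamma'<\Gamma$ there is an $\epsilon_0>0$ with the following property. Consider any $\epsilon\le\epsilon_0$, any $P$, any $\epsilon$-safe range-blind shield and any $R>0$. Then, in a layout with all obstacles at one point, some straight route of length $\Lambda$ and clearance at least $R$ is not permitted at cost $\Gamma'\Lambda+R$.*

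We prove Theorem 1 in three steps: **(1) design a potential** (Section IV), **(2) design the filter** (Section V), and **(3) verify the properties** (Section VI). Theorem 2 is proved in Section VII.

## IV. A Potential from Bearings Alone: the Basis of ParallaxNN

The following identity shows that a harmonic of the bearing, averaged over one turn, measures range.

**Lemma 2.** *Let $k\ge5$ with $k\equiv1\pmod 4$. There is a series $\Phi(d)=\sum_{m\ge k-2}g_md^{-m}$, convergent for $d>1$ and with all $g_m\ge0$, such that*

$$\int_0^{2\pi}\cos\big(k(\phi-b)\big)\,e^{i\psi}\,d\psi=-e^{-ib}\,\nabla_c\Phi(|c-o|)\tag{6}$$

*whenever $|c-o|>1$. Here $c$ is held fixed, and $\phi$ is the bearing of $o$ at the state $(c,\psi)$. Moreover, $(8d)^{-k}\le\Phi(d)\le2\pi d/(k-2)$.*

*Proof.* See Appendix II-A. ∎

Let $\lambda=(1+\epsilon)^{1/3}$ and $\rho_n=\lambda^n\rho_0$. On $\{D>1\}$, define

$$W(x)=\frac1{\Phi_1}\sum_j\Phi(|x-o_j|),\qquad \Phi_1=\Phi(\rho_1).$$

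The repulsions of different obstacles can cancel. However, every layout has a band of levels of $W$ on which they do not.

**Lemma 3.** *One can choose $k\le C\log(2P)$ and $\gamma\ge1/M$, independently of the layout, so that $1/M\le\Phi_1\le1$ and, in every layout:*

1. *$W\le1$ implies $D\ge\rho_1$;*
2. *$D\ge\rho_2$ implies $W<\frac12$ and $|\nabla W|\le\gamma\cos b/(16\pi)$;*
3. *for some interval $[t,t+\gamma]\subseteq[\frac12,1]$, we have $|\nabla W|\ge\gamma$ wherever $W\in[t,t+\gamma]$.*

*Proof.* See Appendix II-B. ∎

The level $t$ depends on the layout, but it appears only in the safety proof. The shield does not use it.

## V. ParallaxNN Synthesizer

Fix $k$ and $\gamma$ as in Lemma 3, and set

$$\delta=\frac{\Phi_1\gamma\cos b}{8\pi},\qquad \theta=\frac{\kappa_1}{P},\qquad N=4\bar AP,\qquad \beta_1=\frac{\kappa_2\theta}{NP}.$$

The small constants $\kappa_1,\kappa_2$ are fixed in Section VI. We require $\beta_1\le\min\{b,\pi/2-b\}$, so that $\nu\ge1$ for $\beta\in[-\beta_1,0]$.

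Two more parameters, first $a$ and then $\tau$, will be sufficiently small negative powers of $2P$. The bounds $M$ below never depend on $a$ or $\tau$.

**Design of the circling interval.** Let

$$U=P+1+\sum_j\cos\big(k(\phi_j-b)\big).$$

Obtain $\tilde U\ge1$ by replacing each cosine with the same periodic piecewise-linear interpolant, of error at most $a$. Define

$$\mathfrak u=b-\ell a(\tilde U-\delta),\qquad \mathfrak l_0=b-\ell a(\tilde U+\delta).$$

The vehicle is *circling* when $\beta\in[\mathfrak l_0,\mathfrak u]$, that is, when $\beta=b-\ell a(\tilde U+v)$ with $|v|\le\delta$. Since $\nu/\omega=\sin(b-\beta)/\sin\beta$, circling implies

$$\tfrac12\le\omega\le1,\qquad \nu/\omega=a\big(U+v+O(aM)\big).\tag{7}$$

**Design of the cruising windows.** Using distances in $\mathbb T$ and representatives $\phi_j\in[-\pi,\pi]$, let

$$\begin{aligned}
\mu_{\rm aft}&=\min_j\operatorname{dist}\big(\phi_j,\mathbb T\setminus[\phi_*,\pi]\big),\\
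\mu&=\min\Big\{\min_j\operatorname{dist}(\phi_j,\{0,\pi\}),\ \max_j\operatorname{dist}(\phi_j,[0,\pi])\Big\},\\
F&=\sum_j\max\{\phi_j,-N\phi_j\}.
\end{aligned}$$

Thus $\mu_{\rm aft}>0$ when all bearings lie in $(\phi_*,\pi)$. Likewise, $\mu>0$ when some obstacle is on the right and none is directly ahead or behind. Define

$$\Theta=\max\left\{\Big[\frac{\mu_{\rm aft}}\theta-2\Big]_0^1,\ \min\Big\{\Big[\frac\mu\theta-2\Big]_0^1,\Big[1-\frac{\operatorname{dist}(F,\theta\mathbb Z)}\tau\Big]_0^1\Big\}\right\},\tag{8}$$

$$\mathfrak l=\min\{\mathfrak l_0,\ b-(b+\beta_1)\Theta\}.$$

ParallaxNN is the pair $(\mathfrak l,\mathfrak u)$. It allows only circling when $\Theta=0$, and all of $[-\beta_1,\mathfrak u]$ when $\Theta=1$.

The function $F$ jumps only where $\mu=0$, so $\Theta$ is Lipschitz on $\mathbb T^P$. Both $\mathfrak l$ and $\mathfrak u$ are built from sums, minima, maxima and scalar piecewise-linear functions with polynomially many pieces. Hence they are ReLU networks of polynomial size.

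The weight $N$ makes $F$ increase under both left turns and straight motion. Indeed, when $\mu>0$ and $D(c)\ge\rho_0$, equation (3) gives

$$F'=\nu Y+\omega X,\tag{9}$$

where

$$Y=\sum_{\rm left}\frac{|\sin\phi_j|}{r_j}+N\sum_{\rm right}\frac{|\sin\phi_j|}{r_j},\qquad X=N\sum_{\rm right}A_j-\sum_{\rm left}A_j.$$

If $n\ge1$ obstacles are on the right, then $X\ge Nn/2-P\bar A\ge Nn/4$ and $Y\le2Nn/\min_jr_j$. Therefore

$$1\le X\le NP\bar A,\qquad Y/X\le8/\min_jr_j.\tag{10}$$

## VI. Verifying ParallaxNN

### A. Verifying Property 1

We apply Lemma 1 to $W(c)$, which is initially below $\frac12\le t$. Throughout this subsection, $W(c)\in[t,t+\gamma]$. Hence $\rho_1\le D(c)\le\rho_2$ and $|\nabla W|\ge\gamma$.

*Step 1: circling.* Put $p=\langle\nabla W(c),e^{i\psi}\rangle$, so that $W'=\nu p$. By (6), the mean of $Up$ over $\psi$, with $c$ fixed, is $-E$, where

$$E=\frac{\Phi_1\cos b}{2\pi}|\nabla W|^2\ge4\delta|\nabla W|.$$

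Consequently $S(c,\psi)=\int_0^\psi(Up+E)\,d\psi$ is periodic in $\psi$.

Since $r_j\ge\bar r$, the bearings have bounded derivatives in $c$. By (6), the first two derivatives of $W$ are therefore bounded by $M$. So are $S$ and its first derivatives. Thus $H_0=W-aS$ satisfies

$$H_0'=\nu p-a\omega(Up+E)+O(a\nu M).\tag{11}$$

While circling, (7) gives

$$H_0'=a\omega\big(vp-E+O(aM)\big)\le a\omega\big(-3\delta\gamma+O(aM)\big).$$

For small $a$, it follows that

$$H_0'\le-a\delta\gamma.\tag{12}$$

*Step 2: all obstacles aft.* Suppose $\mu_{\rm aft}>0$. By (5), the ray from $\zeta_0$ in direction $\phi_j\in[\phi_*,\pi]$ crosses the imaginary axis within the disk $|w|\le\rho_0$. Since $|w_j|=d_j\ge\rho_1$, the point $w_j$ lies at least $d_j-\rho_0$ beyond this crossing. Hence

$$\operatorname{Re}w_j\le-(d_j-\rho_0)|\cos\phi_*|\le-\kappa d_j,$$

and so

$$p=\sum_j\frac{|\Phi'(d_j)|}{\Phi_1}\,\frac{\operatorname{Re}w_j}{d_j}\le-\kappa|\nabla W|\le-\kappa\gamma.$$

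At $\beta=-\beta_1$, equation (11) now gives $H_0'\le-\kappa\gamma+aM$, which implies (12) for small $a$.

By Step 1, (12) also holds at $\beta=\mathfrak u$. Now $H_0'$ is real-linear in $e^{i\beta}$. For $\beta\in[-\beta_1,\mathfrak u]$, the vector $e^{i\beta}$ is a combination of its two endpoint values, with nonnegative coefficients that sum to at least $1$. Thus (12) holds on the whole interval.

*Step 3: the vehicle cannot stay in a window.* Suppose $\mu\ge\theta$. Some range is at most $\rho_2+1$, so

$$Y\ge Y_0\triangleq\frac{\sin\theta}{\rho_2+1}.$$

For $\beta\in[0,b]$, we have $\nu,\omega\ge0$ and $\nu+\omega\ge1$. Hence (9) and (10) give $F'\ge Y_0$. For $\beta\in[-\beta_1,0]$, we have $\nu\ge1$, and $|\omega|X\le\beta_1NP\bar A/\ell\le Y_0/2$ if $\kappa_2$ is small. Every shielded input therefore satisfies

$$F'\ge Y_0/2.\tag{13}$$

*Step 4: the barrier.* By (11), there is a $K\le M$ such that $|H_0'|\le KY_0/2$ for all inputs. Let $Q$ be the continuous $\theta$-periodic function that equals $-Kx$ on $[-\tau,\tau]$ and is affine on $[\tau,\theta-\tau]$. Both $|Q|$ and its positive slope are at most $\tau M$. Define

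$$H=H_0+\chi\,Q(F),\qquad \chi=[\mu/\theta-1]_0^1.$$

Then $|H-W|\le(a+\tau)M\le\gamma/4$. Wherever $\chi>0$, we have $0<F'\le M$ by (13). Since also $|\chi'|\le M$, we get $(\chi Q(F))'\le\tau M$ almost everywhere.

If the second term of the maximum in (8) vanishes, then Step 1 or Step 2 applies. In that case $H'\le-a\delta\gamma+\tau M\le0$ for small $\tau$. Otherwise, $\chi=1$ nearby and $Q$ has slope $-K$ at $F$. In that case $H'\le H_0'-KY_0/2\le0$.

Lemma 1 now gives $W(c)<1$ for all time. Hence $D(c)\ge\rho_1$, and $r_j\ge\rho_1-1>\bar r$. ∎

### B. Verifying Property 2

Suppose $D(c)\ge\rho_2$, and let $y\in\mathbb C$ with $|y|\le1$. Circle for one revolution with $v=\delta\langle y,e^{i\psi}\rangle$. This costs at most $4\pi$.

By (7), the center stays within $aM$ of its starting point. Hence $U$ differs by $O(aM)$ from its value with $c$ held fixed. Integrating $dc/d\psi=(\nu/\omega)e^{i\psi}$ and using (6) gives

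$$\Delta c=a\big(-e^{-ib}\Phi_1\nabla W(c)+\pi\delta y+O(aM)\big).$$

Lemma 3 gives $\Phi_1|\nabla W|\le\delta/2$. Thus $|\Delta c-\pi a\delta y|\le a\delta$ for small $a$.

Place waypoints along the route at spacing $2a\delta$, with the last one at its end. If $c$ is within $a\delta$ of a waypoint, then $D(c)\ge\rho_3-a\delta\ge\rho_2$, and the next waypoint is within $3a\delta<\pi a\delta$. One revolution with a suitable $y$ therefore brings $c$ within $a\delta$ of the next waypoint. The total cost is at most $4\pi(\Lambda/(2a\delta)+1)$, and $a\delta\le\epsilon$. ∎

### C. Verifying Property 3

We choose a small constant $\eta$, then $\kappa_1\ll\eta$, and then a constant $L\gg1/\eta$. Finally, let the clearance be at least $R=CP^3$, with $C$ large.

Place waypoints along the route at spacing $L$, and let $x,x^+$ be consecutive ones. We claim that from any state with $|c-x|\le\eta L$, the vehicle can reach $|c-x^+|\le\eta L$ at cost $(\Gamma+\epsilon)L$.

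The maneuver below has length $O(L)$. During it, all ranges therefore exceed $R/2$, and the direction of $o_j$ stays within $O(L/R)\le\theta$ of $\alpha_j=\arg(o_j-x)$.

*Choice of headings.* Call a heading $\psi$ *blocked* if all the angles $\alpha_j-\psi$ lie in $(0,\pi)$ and at least one lies in $(0,\phi_*)$. The first condition defines a possibly empty open arc, along which $\min_j(\alpha_j-\psi)$ has slope $-1$. Hence the blocked headings have measure at most $\phi_*$. There are none if $x$ is in the convex hull of the $o_j$.

Call $\psi$ *good* if it is not blocked and every $\alpha_j-\psi$ is at least $6\theta$ from $\{0,\phi_*,\pi\}$. The other headings form an open set of measure at most $\phi_*+36\kappa_1<\pi$. Every direction thus lies in an arc of at most this length with good endpoints. Hence there are good headings $\psi_1,\psi_2$ and lengths $l_1,l_2\ge0$ such that

$$x^+-c=l_1e^{i\psi_1}+l_2e^{i\psi_2},\qquad l_1+l_2\le(1+\eta)L\sec\Big(\frac{\phi_*}2+18\kappa_1\Big).\tag{14}$$

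The inequality follows by projecting onto the bisector of the two headings. In the convex hull, it holds with $0$ in place of $\phi_*$.

*Driving one leg.* Circle until the heading is $\psi_1$. The angles $\alpha_j-\psi_1$ have either $\mu_{\rm aft}\ge6\theta$ or $\mu\ge6\theta$. While the heading is within $2\theta$ of $\psi_1$, the same quantity is at least $3\theta$ for the actual bearings.

In the first case $\Theta=1$, and we drive with $\beta=0$.

In the second case, we keep circling until $F\in\theta\mathbb Z$. This takes a turn of at most $\theta$, since $dF/d\psi\ge X\ge1$. We then steer so that $\omega/\nu=-Y/X$, which holds $F$ constant and keeps $\Theta=1$. By (10), $Y/X\le16/R$, so $\beta\le0$ and $|\beta|=O(1/R)$. Since $\beta_1\ge\kappa/P^3$, this input is shielded. While the center travels a distance $l_1$, the heading changes by at most $16l_1/R\le\theta$.

*Accounting.* In both cases $\nu\ge1$, so moving the center a distance $l_1$ costs at most $l_1$. Drive the second leg in the same way. All the circling costs at most $30$ and moves the center by at most $1$.

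The final error is therefore at most $2\theta(l_1+l_2)+1\le\eta L$. By (14), the cost is at most $l_1+l_2+30\le(\Gamma+\epsilon)L$, or $(1+\epsilon)L$ in the convex hull. This proves the claim.

After $\lfloor\Lambda/L\rfloor$ stages, the center is within $2L$ of the end of the route. Property 2, applied to the remaining segment, finishes at cost $(2P)^C$. This completes the proof of Theorem 1. ∎

## VII. ParallaxNN Evaluation

### A. Optimality of the Detour Factor

We now prove Theorem 2. Safety at close range forces a hard left turn across almost the whole sector $[0,\phi_*]$. A range-blind shield must impose the same turn at long range, so the vehicle has to tack.

Fix $\phi_1\in(\pi/2,\phi_*)$ with $\sec(\phi_1/2)>\Gamma'$, and let $I=[0,\phi_1]$. In this subsection, $C$ depends only on $b,\bar r,\phi_1$.

Put all obstacles at one point, so that $\mathfrak l$ is a function of one bearing $\phi$. Let $u(\phi)$ be the value of $\nu/\omega$ at $\beta=\mathfrak l(\phi)$, with $u=\infty$ if $\mathfrak l(\phi)\le0$.

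**Lemma 4.** *If $\epsilon$ is small and the shield is $\epsilon$-safe, then $\mathfrak l>0$ on $I$ and $\int_Iu\,d\phi\le C\epsilon$.*

*Proof.* Run the feedback $\beta=\mathfrak l(\phi)$ backward from the collision state $w=\rho_0\zeta_0$, at which $r=\bar r$. Writing dots for backward derivatives, we have $\dot w=\nu+i\omega w$. Also,

$$1-\omega=\nu\,\frac{\cos\frac{b+\beta}2}{\cos\frac{b-\beta}2}\le\frac{\nu}{\cos b}.$$

Write $w=d\,e^{i\vartheta}$. While $d\ge1$, it follows that

$$\dot d=\nu\cos\vartheta,\qquad \dot\vartheta=\omega-\frac{\nu\sin\vartheta}{d}\ge1-C\nu.\tag{15}$$

By (5), we can fix $\vartheta_1\in(\pi/2-b,\pi/2)$ with $\arg(\rho_0e^{i\vartheta_1}-\zeta_0)>\phi_1$. Initially $\vartheta=b-\pi/2$. Follow the solution while $|\vartheta|\le\vartheta_1$.

During this time $d$ is nondecreasing. It stays below $(1+\epsilon)\rho_0$, because the forward trajectory ends in a collision. Hence

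$$\int\nu\le\frac{\epsilon\rho_0}{\cos\vartheta_1}=C\epsilon.$$

For small $\epsilon$, (15) then forces $\vartheta$ to exit through $+\vartheta_1$ in finite time. The bearing $\arg(w-\zeta_0)$ thus runs from $b-\pi/2<0$ to a value above $\phi_1$.

On $I$, equation (3) gives $\dot\phi\le\bar A\omega_+$, where $\omega_+=\max\{\omega,0\}$. For any $\varsigma>0$, a change of variables yields

$$\int_I\frac{\nu}{\omega_++\varsigma}\,d\phi\le\bar A\int\nu\le C\epsilon.$$

Letting $\varsigma\downarrow0$ proves the integral bound.

Finally, suppose $\mathfrak l(\phi_0)\le0$ for some $\phi_0\in I$. Since $\mathfrak l$ is Lipschitz, $u$ is at least a positive multiple of $1/|\phi-\phi_0|$ near $\phi_0$. This contradicts integrability. ∎

*Proof of Theorem 2.* Take the straight route from $0$ to $\Lambda e^{-i\phi_1/2}$. Put the obstacle far out on the positive real axis. If it is far enough, the route has clearance at least $R$, and every trajectory of length $T\le\Gamma'\Lambda+R$ starting with $c=0$ satisfies

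$$|\psi+\phi|\le\epsilon,\qquad r\ge\max\{4\max_Iu,\ \rho_0+1\}.$$

Consider such a trajectory that is shielded. While $\phi\in I$, we have $\omega>0$ and $\nu\le u\omega$. Hence (3) gives

$$\omega/4\le-\phi'\le\bar A.$$

The bearing therefore crosses $I$ only downward. Each crossing contributes at most $4\int_Iu$ to $\int\nu$. Each complete crossing takes length at least $\phi_1/\bar A$, and at most two crossings are incomplete. Thus

$$\int_{\{\phi\in I\}}\nu\le C\epsilon(T+1).$$

The bearing cannot increase by $2\pi$, so the heading decreases by at most $8$ overall. By (2), $\nu=\cos\beta-\omega\cos b$, and hence $\int\nu\le T+8$.

When $\phi\notin I$, the component of $c'$ along the route is at most $\nu(\cos(\phi_1/2)+\epsilon)$. Reaching the end of the route therefore requires

$$\Lambda-1\le\big(\cos(\phi_1/2)+C\epsilon\big)(\Gamma'\Lambda+R+8).$$

Choose $\epsilon_0$ so small that also $\Gamma'(\cos(\phi_1/2)+C\epsilon_0)<1$. Then the inequality fails for large $\Lambda$. ∎

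### B. Comparison with MOSA

Represent bearings in $[0,2\pi]$, and put $\xi=\phi-\pi$. ShieldNN admits $\beta$ only if [1, Eq. (13)]

$$\frac{\sigma\sin(\xi/2)}{2\bar r}\left(\frac{\sin(\xi-\beta)}{r_{\min}(\xi)}+\frac{\sin\beta}{\ell}\right)+\frac{\cos(\xi-\beta)}{r_{\min}(\xi)^2}\ge0,\tag{16}$$

where $\sigma\in(0,1)$ and $r_{\min}(\xi)=\bar r/(\sigma\cos(\xi/2)+1-\sigma)$. While MOSA is feasible, it enforces (16) for every obstacle.

**Proposition 1.** *Suppose that no obstacle is initially dead ahead, and that (16) holds for every obstacle along a collision-free trajectory. Then the vehicle meets the segment between any two obstacle centers at most once, and only if its initial forward ray meets that segment. In particular, if this ray misses the convex hull of the $o_j$, then the vehicle never enters the hull.*

*Proof.* If $\beta\ge\phi$, the first term in (16) is nonpositive and the second is negative. By the symmetry $(\xi,\beta)\mapsto(-\xi,-\beta)$ and compactness, there is an $m\in(0,\pi/2)$ such that (16) implies

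$$m\le\phi-\beta\le2\pi-m.\tag{17}$$

If $\phi_j<m$, then $\beta<0$ and (3) gives $\phi_j'>0$. The symmetric statement holds near $2\pi$, so all bearings remain in $(0,2\pi)$.

Consider two obstacles $o_1,o_2$. The vehicle is on their segment exactly when $|\phi_2-\phi_1|=\pi$. Its forward ray meets the segment exactly when $|\phi_2-\phi_1|\ge\pi$.

If $|\phi_2-\phi_1-\pi|<m$, then (17) gives $0<\phi_1-\beta<\pi<\phi_2-\beta<2\pi$. Hence

$$(\phi_2-\phi_1)'=\frac{\sin(\phi_2-\beta)}{r_2}-\frac{\sin(\phi_1-\beta)}{r_1}<0.$$

The same holds with the indices exchanged, so $|\phi_2-\phi_1|$ can pass $\pi$ only downward. The last claim follows because the boundary of the hull consists of such segments. ∎

Inequality (17) also shows that obstacles at bearings $\pm m/2$ make MOSA infeasible at every range.

## Appendix I: Discussion

**Question 1: Is ParallaxNN ready for a real vehicle?** No. It assumes continuous time, static obstacles, a known bound $P$ and exact bearings to all obstacles. Near obstacles, the vehicle must circle and makes very slow progress. The exponents $C$ grow as $\epsilon\to0$, and we guarantee no passage through gaps narrower than the turning disk. Our results concern the information a shield needs, and we have run no experiments.

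**Question 2: In what sense is $\Gamma$ optimal?** It is the best worst-case factor among memoryless Lipschitz bearing-only shields, as the safety margin tends to zero. A shield that reads range need not intervene far from the obstacles at all, since it can force $\beta=b$ just before $D(c)$ falls to $\rho_0$. We claim no lower bound for large margins, for shields with memory, or for discontinuous shields. ShieldNN itself is discontinuous when an obstacle is dead ahead.

## Appendix II: Proofs for Section IV

### A. Proof of Lemma 2

By rotation, we may assume that $o-c=d>1$ is real. Put

$$q=1/d,\qquad \zeta=z-c=-ie^{i(\psi+b)},\qquad \vartheta=\phi-b+\pi/2.$$

Then $re^{i\vartheta}=(d-\zeta)/\zeta$ and $|\zeta|=1$. Therefore

$$e^{-ik\vartheta}=\zeta^k(1-q/\zeta)^{k/2}(1-q\zeta)^{-k/2}=\sum_{n\in\mathbb Z}y_n\zeta^n,$$

with real coefficients $y_n$. Since $k\equiv1\pmod4$,

$$\cos\big(k(\phi-b)\big)=\sin k\vartheta=-\sum_ny_n\operatorname{Im}\zeta^n.$$

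As $e^{i\psi}=ie^{-ib}\zeta$, the integral in (6) equals $-e^{-ib}G(d)$, where $G=\pi(y_{-1}-y_1)$.

Write $(1-x)^{k/2}=\sum e_mx^m$ and $(1-x)^{-k/2}=\sum f_nx^n$. Their coefficients satisfy

$$\frac{e_{m+1}}{e_m}=\frac{m-k/2}{m+1},\qquad \frac{f_{n+1}}{f_n}=\frac{n+k/2}{n+1}.$$

The first ratio is negative exactly $(k+1)/2$ times, which is an odd number. Hence, for $m\ge(k+1)/2$, the $e_m$ are negative and decrease in modulus. The $f_n$ are positive and increasing. With $f_{-1}=0$, collecting coefficients gives

$$G(d)=\pi\sum_{n\ge0}\big(|e_{k-1+n}|f_n-|e_{k+n}|f_{n-1}\big)\,d^{-(k-1+2n)},$$

and every coefficient is positive. The function $\Phi(d)=\int_d^\infty G$ thus has the stated form and satisfies (6).

The integral in (6) shows that $G\le2\pi$. Since $d^{k-1}G(d)$ decreases, we get $\Phi(d)\le2\pi d/(k-2)$.

For the lower bound, write $k=2m+1$. Using $j-\frac12\ge j/2$,

$$|e_{k-1}|=\frac{\prod_{j=1}^{m+1}(j-\frac12)\prod_{j=1}^{m-1}(j-\frac12)}{(2m)!}\ge\frac{2^{-2m}}{\binom{2m}{m-1}}\ge4^{-k}.$$

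Hence $\Phi(d)\ge\pi4^{-k}d^{2-k}/(k-2)\ge(8d)^{-k}$. ∎

### B. Proof of Lemma 3

Constants in this proof are independent of $k$ and $P$. Item 1 holds because $\Phi$ is positive and strictly decreasing.

*Derivative bounds.* Take $k$ so large that $\Phi_1\le1$ and $\rho_1-1/k\ge\sqrt\lambda\,\rho_0$. For $d\ge\rho_1-1/k$ and $n\le3$,

$$|\Phi^{(n)}(d)|\le\sum_m(m+2)^3g_m(\rho_1-1/k)^{-m}.$$

Split the sum at $m=C_0k$. If the constant $C_0$ is large, the tail is at most

$$\Phi(\rho_0)\sup_{m>C_0k}(m+2)^3\lambda^{-m/2}\le(8\rho_1)^{-k}\le\Phi_1.$$

In the remaining terms, $(\rho_1-1/k)^{-m}\le C\rho_1^{-m}$. Thus $|\Phi^{(n)}(d)|\le Ck^3\Phi_1$. The third derivative of $W$ is consequently bounded by $B=CPk^3$ on $\{D\ge\rho_1-1/k\}$.

Every exponent in the series for $\Phi$ is at least $k-2$, and $\rho_2=\lambda\rho_1$. On $\{D\ge\rho_2\}$, this gives

$$W\le P\lambda^{2-k},\qquad |\nabla W|\le CPk^3\lambda^{-k}.\tag{18}$$

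*A band without small gradients.* Suppose $\lambda^{k-2}>2P$. Then $\{\frac12\le W\le1\}$ lies in $\{\rho_1\le D\le\rho_2\}$. It therefore meets at most $n_0\le CP/h^2$ squares of a grid of mesh $h\le1/(2k)$. The bound $B$ holds on each of these squares.

Call a point *flat* if $|\nabla W|\le Bh^2$ there. Let $x,y$ be flat points in one such square. On the segment between them, linear interpolation of $\nabla W$ gives

$$|\nabla W|\le Bh^2+B|x-y|^2/8\le2Bh^2.$$

Hence $|W(x)-W(y)|\le3Bh^3$.

The values in $[\frac12,1]$ taken at flat points are thus covered by $n_0$ intervals of total length at most $CPBh$. For $h=\kappa/(P^2k^3)$, this length is at most $\frac14$. The rest of $[\frac12,1]$ then contains an interval of length at least $1/(4n_0+4)$. This proves item 3 with $\gamma=\kappa P^{-5}k^{-6}$.

*Choice of $k$.* By (18), item 2 holds once $\lambda^k\ge CP^6k^9$. This and all the earlier requirements are met by some $k\equiv1\pmod4$ with $k\le C\log(2P)$. For this $k$, both $\gamma$ and $\Phi_1\ge(8\rho_1)^{-k}$ are at least $1/M$. ∎
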